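# Computing the Union Confidence Set for Invalid Instruments Without Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** When up to $s$ of $L$ instruments may be invalid, Kang, Lee, Cai and Small form a confidence set for a causal effect as a union of $\binom Ls$ Anderson–Rubin sets. We ask whether this enumeration is necessary. The answer depends on $\Lambda=L\kappa^2$, where $\kappa$ is the spectral distance between the instruments' sample correlation matrix and the identity. First, we give a procedure that returns the union exactly, with high probability, in time $\exp\{(1+\Lambda)\,\mathrm{polylog}\,L\}$. It needs no condition on $s$, on instrument strength, or on the direct effects. For independent instruments and $n$ individuals, $\Lambda$ is of order $L^2/n$, and polynomial time suffices once $n\ge L^{2+\delta}$. Second, we show that the exponent is optimal up to logarithms for any fixed cutoff above one, under the randomized exponential time hypothesis. With strongly correlated instruments, no valid polynomial-time method can match the union's power unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

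**Keywords:** Anderson–Rubin test; Best subset selection; Computational complexity; Confidence set; Invalid instrument; Smoothed analysis.

## 1 Introduction

An instrumental variables analysis requires instruments that have no direct effect on the outcome and are unrelated to unmeasured confounders. In Mendelian randomization, an investigator may believe that most candidates meet these conditions without knowing which ones do. Kang et al. (2022) proposed to compute a confidence set for each possible collection of $s$ invalid instruments and report the union. The version based on the test of Anderson and Rubin (1949) is valid in finite samples under Normal errors, however weak the instruments are. Its drawback, which they point out, is the number of subsets. With $L=100$ and $s=30$, there are more than $10^{25}$.

Other methods avoid this cost by reporting a different set, usually under a majority or plurality rule; see Guo (2023) and the review by Kang et al. (2024). Schlemper and Moreira (2026) study exact inversion of the Anderson–Rubin test for a given collection of instruments. We know of no analysis of the complexity of the union itself.

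Deciding whether one point belongs to the union is a best subset regression. That problem is NP-hard (Natarajan, 1995), although integer programming often solves it in practice (Bertsimas et al., 2016). Das and Kempe (2008) give approximation guarantees for weakly correlated regressors. Exact polynomial-time methods are known for designs with special sparsity patterns (Del Pia et al., 2020), and when a sparse signal stands clear of the noise (Pilanci et al., 2015; Zhu et al., 2020). These results do not cover the union. Sample correlation matrices are dense, and $s$ is only an upper bound, so part of the best subset is typically chosen by noise.

This paper shows that the noise makes exact computation easier. At the best subset, the fitted coefficients and residual correlations have a bounded joint density, whatever the signal. Few instruments are therefore close to changing sides, and we use this to list all the subsets that matter. We then give lower bounds.

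Several tools are borrowed. The density bound is in the spirit of isolation arguments for linear objectives (Mulmuley et al., 1987; Beier and Vöcking, 2006; Röglin and Teng, 2009). Our iteration resembles hard thresholding pursuit (Foucart, 2011). Its corrections come from Maurey's sampling argument (Pisier, 1981), which Barman (2015) also used for enumeration. One tail bound uses the deletion method (Janson and Ruciński, 2004).

## 2 Setup

### 2.1 Notation

Let $Y,D\in\mathbb R^n$ be the outcome and the exposure. Let $Z$ be an $n\times L$ matrix of instruments with full column rank and columns of unit length. Write
$$\Sigma=Z^TZ=I+F,\qquad \kappa=\max(\|F\|,1/L),\qquad \Lambda=L\kappa^2,$$
where $\|\cdot\|$ is the Euclidean or spectral norm. The diagonal of $F$ is zero.

For $x\in\mathbb R^L$ and $B\subseteq\{1,\dots,L\}$, let $\pi(x,B)$ minimize $(x-\pi)^T\Sigma(x-\pi)$ over vectors $\pi$ supported on $B$. Call the minimum $Q(x,B)$, and define
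$$u(x,B)=\Sigma\{x-\pi(x,B)\},\qquad h(x,B)=\pi(x,B)+u(x,B).$$
The normal equations say that $u$ vanishes on $B$. Thus the *score* $h_j$ is a fitted coefficient if $j\in B$ and a residual correlation otherwise.

We put $\ell=\log L$. The letter $K$ denotes constants that may change between appearances. Upper bounds count arithmetic operations. In lower bounds, data are read to polynomially many digits.

### 2.2 Model and Definition of the Union

We condition on $Z$ and use the Normal model of Kang et al. (2022),
$$Y=Z\pi^*+D\beta^*+\epsilon,\qquad D=Z\gamma^*+\xi. \tag{1}$$
The pairs $(\epsilon_i,\xi_i)$ are i.i.d. centered Normal with unknown nonsingular covariance. Instrument $j$ is invalid if $\pi_j^*\ne0$.

Let $\hat\Gamma$ and $\hat\gamma$ be the least squares coefficients of $Y$ and $D$ on $Z$. Let $\hat\sigma^2(\beta_0)$ be the residual mean square of $Y-D\beta_0$ on $Z$. For $|B|=s<L$ and $v=L-s$, the Anderson–Rubin statistic and the union with cutoff $c$ are
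$$\mathrm{AR}(\beta_0,B)=\frac{Q(\hat\Gamma-\beta_0\hat\gamma,B)}{v\,\hat\sigma^2(\beta_0)},\qquad C_s(c)=\bigcup_{|B|=s}\{\beta_0:\mathrm{AR}(\beta_0,B)\le c\}. \tag{2}$$
Each set in the union is found by solving a quadratic inequality. If $c$ is the $1-\alpha$ quantile of the $F_{v,n-L}$ distribution and at most $s$ instruments are invalid, $C_s(c)$ has coverage at least $1-\alpha$. For fixed $\alpha$, these quantiles are bounded away from zero and infinity.

## 3 Result 1: The Union Without Enumeration

### 3.1 Motivation With Orthogonal Instruments

If $F=0$, then $h=x$ and the best subset consists of the $s$ largest values of $|x_j|$. For $F\ne0$, it is natural to threshold the scores, refit, and repeat.

A rough calculation suggests how far this can go. A subset with $k$ wrong labels has score errors of order $\kappa\sqrt k$ in Euclidean norm, and hence $\sqrt{\Lambda k}$ in total absolute value. If the correct scores are spread out near the threshold, about $\sqrt{\Lambda k}$ labels are wrong at the next step. Progress should stop when $k$ is of order $\Lambda$.

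This is not a proof. The correct scores are the result of a selection, and the errors depend on them. Lemma A.2 deals with the first difficulty. The procedure deals with the second by also searching over sparse corrections to the scores.

### 3.2 Procedure

Let $\mathbb G=L^{-3}\mathbb Z$ and $\omega=1/(30\sqrt\ell)$. Obtain $\tilde x$ from $x$ by clipping each coordinate to $[-L,L]$ and rounding down to $\mathbb G$. Given integers $p$ and $r$, the routine $\mathrm{Search}(\tilde x)$ tries every choice in the following steps.

1. Choose a threshold $t\in\mathbb G\cap[0,L]$ and sets $P'\subseteq P$ with $|P|\le p$. Put
$$N=\{j\notin P:\big||\tilde x_j|-t\big|\le2\omega\},\qquad B=P'\cup\{j\notin P:|\tilde x_j|>t\}.$$
2. Repeat $\lceil\log_2L\rceil$ times: choose a vector $e$ with at most $r$ nonzero entries, all in $\mathbb G\cap[-L^3,L^3]$, and replace $B\cap N$ by
$$\{j\in N:|h_j(\tilde x,B)-(Fe)_j|>t\}.$$
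3. Record $B$.

Run the routine on every $\tilde x$ that arises from a vector $x=a_1\hat\Gamma+a_2\hat\gamma$. The map $(a_1,a_2)\mapsto\tilde x$ is constant on the faces of an arrangement of $O(L^5)$ lines, so these inputs can be listed in polynomial time.

Let $\mathcal B$ be the list of recorded subsets, and let $\hat C_s(c)$ be the union (2) restricted to $\mathcal B$. If $\kappa>1/4$, or if $L$ is below a constant, we let $\mathcal B$ contain all subsets.

**Theorem 3.1.** *Fix $A\ge2$. Suppose model (1) holds, $2L\le n\le L^A$ and $1/A\le c\le A$.*

*(i) There are $p$ and $r$ of order $(1+\Lambda)\log^5L$ such that, for every $Z$, every $s$ and all parameter values,*
$$\mathrm{pr}\{\hat C_s(c)=C_s(c)\}\ge1-L^{-A}.$$
*The procedure takes at most $KnL^2+\exp\{K(1+\Lambda)\log^7L\}$ operations, where $K$ depends only on $A$.*

*(ii) If $\Lambda\le L^{-\delta}$ for a fixed $\delta>0$, the same probability bound holds with $r=0$ and $p$ depending only on $A$ and $\delta$. The procedure then runs in polynomial time.*

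All proofs are in the Appendix. The theorem asserts equality of the entire sets, even when they are disconnected or unbounded. The coverage guarantee therefore carries over with a loss of at most $L^{-A}$. The list $\mathcal B$ does not depend on $s$, so one run supports a sensitivity analysis over all values of $s$.

### 3.3 Independent Instruments

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that the rows of $Z$, before scaling, are i.i.d. centered Normal with diagonal covariance. With probability at least $1-L^{-A}-2e^{-L}$, the procedure returns $C_s(c)$ in time*
$$KnL^2+\exp\{K(1+L^2/n)\log^7L\}.$$
*If $n\ge L^{2+\delta}$ for a fixed $\delta>0$, polynomial time suffices.*

The time is thus subexponential whenever $n\ge L^{1+\delta}$. Enumeration takes exponential time at every sample size when $s/L$ is a fixed fraction.

The argument also applies to ordinary regression. Comparison with the full model shows that a minimizer of Mallows' $C_p$ has $Q\le2L\hat\sigma^2$. By Lemma A.4, the same search finds an exact minimizer with high probability, for any regression coefficients.

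## 4 Result 2: Limits on Computation

### 4.1 Weakly Correlated Instruments

We use the randomized exponential time hypothesis in the following form: no bounded-error algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$ (see Impagliazzo et al., 2001).

**Theorem 4.1.** *Fix $a\in(0,1/2)$ and let $n=2L$. Consider a randomized algorithm that receives the data and $s$, and decides whether $0\in C_s(c)$. Define its error as the largest probability of a wrong answer under (1), over all $s$, all designs with $\kappa\le L^{-a}$, and all parameters with $\pi^*=0$.*

*(i) Let $c>1$ be fixed and let the error be at most $1/3$. The algorithm cannot run in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For an absolute constant $K$, it cannot run in time $\exp(L^{1-2a}/\log^KL)$ unless the randomized exponential time hypothesis fails.*

*(ii) Let $c$ be the $1-\alpha$ quantile of $F_{v,n-L}$ for a fixed $\alpha$. If $a<1/4$ and the error is at most $1/L$, the algorithm cannot run in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

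When $\kappa=L^{-a}$, we have $\Lambda=L^{1-2a}$. Part (i) therefore matches the exponent in Theorem 3.1 up to logarithms. For a fixed cutoff above one, the boundary of polynomial time is at $\kappa=L^{-1/2+o(1)}$. At a fixed confidence level the cutoff tends to one as $v$ grows, and part (ii) gives a weaker bound.

### 4.2 Strongly Correlated Instruments

An investigator might accept a different confidence set with similar power. For general designs, this does not remove the difficulty.

**Theorem 4.2.** *Fix $\alpha,\delta\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time test of $\beta^*=0$ has both of the following properties for all designs in model (1).*

*(i) It has level $\alpha$ whenever at most $L/3$ instruments are invalid.*

*(ii) It has power at least $\alpha+\delta$ whenever all instruments are valid and the level-$\alpha$ union test with $s=L/3$ has power at least $1-\delta$.*

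The proof adapts the reduction of Natarajan (1995). Zhang et al. (2014) establish a gap of a similar kind for prediction in sparse regression.

## 5 Discussion

The cost of the Anderson–Rubin union is controlled by $L\kappa^2$, however many instruments are allowed to be invalid. For independent instruments, a larger sample reduces the exponent.

These are results about complexity. The constants and logarithmic factors are large, and we have not implemented the procedure. The lower bounds use specially built designs, so they do not show that $L^2/n$ is optimal for independent instruments. At a fixed confidence level, we have not decided whether polynomial time is possible for $\kappa$ between $L^{-1/2}$ and $L^{-1/4}$. Unions based on two-stage least squares or the conditional likelihood ratio test are not covered.

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20.

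Barman, S. (2015). Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.

Bertsimas, D., King, A. and Mazumder, R. (2016). Best subset selection via a modern optimization lens. *Ann. Statist.* 44.

Das, A. and Kempe, D. (2008). Algorithms for subset selection in linear regression. *STOC*.

Del Pia, A., Dey, S. S. and Weismantel, R. (2020). Subset selection in sparse matrices. *SIAM J. Optim.* 30.

Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM* 54.

Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.* 49.

Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38.

Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. *J. R. Stat. Soc. B* 85.

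Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.

Janson, S. and Ruciński, A. (2004). The deletion method for upper tail estimates. *Combinatorica* 24.

Kang, H., Guo, Z., Liu, Z. and Small, D. (2024). Identification and inference with invalid instruments. arXiv:2407.19558.

Kang, H., Lee, Y., Cai, T. T. and Small, D. S. (2022). Two robust tools for inference about causal effects with invalid instruments. *Biometrics* 78. arXiv:2006.01393.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24.

Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43.

Pilanci, M., Wainwright, M. J. and El Ghaoui, L. (2015). Sparse learning via Boolean relaxations. *Math. Program.* 151.

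Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Röglin, H. and Teng, S.-H. (2009). Smoothed analysis of multiobjective optimization. *FOCS*.

Schlemper, G. and Moreira, M. J. (2026). Confidence sets under weak identification: theory and practice. arXiv:2604.04279.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

Zhu, J., Wen, C., Zhu, J., Zhang, H. and Wang, X. (2020). A polynomial algorithm for best-subset selection problem. *PNAS* 117.

## A Appendix

In the lemmas and the proof of Theorem 3.1, $\kappa\le1/4$ and $L$ is sufficiently large. Let $\hat B$ be the minimizer of $Q(x,B)$ over $|B|=s$ that comes first in a fixed ordering of subsets.

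**Lemma A.1.** *Write $h=h(x,B)$ and $Q=Q(x,B)$.*

*(a) We have $\|h-x\|^2\le2\kappa^2Q$, $\|x_{B^c}\|^2\le2Q$ and $\|h_{B^c}\|^2\le2Q$. The linear map $x\mapsto h$ has norm at most $2$.*

*(b) Let $a$ be supported on $B$ and $a'$ on $B^c$. Adding $a+\Sigma^{-1}a'$ to $x$ adds $a+a'$ to $h$, and adds $2a'^Tx+a'^T\Sigma^{-1}a'$ to $Q$.*

*(c) For any $B'$, put $d_j=h_j(1_{j\in B}-1_{j\in B'})$. There is a matrix $R$ with $\|R\|\le2\kappa^2$ such that*
$$h(x,B')-h=(F+R)d,\qquad Q(x,B')-Q=d^Th(x,B').$$

*(d) If $B=\hat B$, $i\notin B$, $j\in B$ and $|h_i|\ge|h_j|$, then*
$$|h_i|-|h_j|\le(|F_{ij}|+2\kappa^2)|h_i|.$$

*Proof.* Part (a) follows from $h=x+F(x-\pi)$ and the bounds $(1-\kappa)\|x-\pi\|^2\le Q\le(1+\kappa)\|x\|^2$ and $\|u\|^2\le(1+\kappa)Q$.

In (b), the pair $(\pi+a,u+a')$ solves the new normal equations. The formula for $Q$ uses $a'^T\pi=0$.

For (c), use primes for quantities at $B'$, and let $\Pi$ be the coordinate projection onto $B'$. Then
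$$h'-h=-F(\pi'-\pi),\qquad \pi'-\pi=\Pi(h'-h)-d.$$
Hence $h'-h=(I+F\Pi)^{-1}Fd$, and this matrix is within $\kappa^2/(1-\kappa)$ of $F$. Also
$$Q'-Q=(\pi-\pi')^T(u+u')=\pi^Tu'-\pi'^Tu=d^Th'.$$

For (d), apply (c) to the exchange of $i$ and $j$. Optimality gives
$$0\le h_j^2-h_i^2+(|F_{ij}|+2\kappa^2)(h_i^2+h_j^2).$$
Now use $h_i^2+h_j^2\le|h_i|(|h_i|+|h_j|)$. ∎

**Lemma A.2.** *Let $x\sim N(m,\rho^2\Sigma^{-1})$, with $m$ arbitrary. For every index set $J$, the vector $h_J(x,\hat B)$ has a density bounded by $(2/\rho)^{|J|}$.*

*Proof.* Fix a partition $J=J_1\cup J_0$. Let $B^{J_1}$ be the first minimizer among sets of size $s$ with $B\cap J=J_1$, if there are such sets. Write
$$x=x^\perp+a+\Sigma^{-1}a',$$
where $a$ is supported on $J_1$, $a'$ is supported on $J_0$, and $x^\perp$ is orthogonal to all such terms in the inner product defined by $\Sigma$.

The vector $x$ is isotropic in this inner product, so $(a,a')$ is independent of $x^\perp$. It is Normal with precision matrix
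$$\rho^{-2}\,\mathrm{diag}\{\Sigma_{J_1J_1},(\Sigma^{-1})_{J_0J_0}\}\preceq2\rho^{-2}I.$$
Its density is therefore at most $\rho^{-|J|}$.

By Lemma A.1(b), adding $a+\Sigma^{-1}a'$ changes $Q$ by the same amount for every set with $B\cap J=J_1$. Thus $B^{J_1}$ is a function of $x^\perp$, and
$$h_J(x,B^{J_1})=h_J(x^\perp,B^{J_1})+(a+a')_J.$$
This vector has density at most $\rho^{-|J|}$. Since $\hat B$ is one of the at most $2^{|J|}$ sets $B^{J_1}$, a union bound completes the proof. ∎

For a threshold $t$, we write $\tau=t+1$, $g_j=\big||h_j|-t\big|$ and $g_0=16\kappa^2\tau$. Note that $g_0\ge16L^{-2}$. Put $\bar r=\max(r,1)$.

**Lemma A.3.** *Fix $b$. Suppose that $Q(x,B)\le bL$, and let $h=h(x,B)$. Suppose that some $t\le L/2$ and $P$ allowed in Step 1 satisfy the following conditions.*

*(a) For $j\notin N\cup P$, we have $j\in B$ if and only if $|\tilde x_j|>t$.*

*(b) For $j\in N$, we have $g_0\le g_j\le1$, and $j\in B$ if and only if $|h_j|>t$.*

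*(c) $\Psi=\tau^2\sum_{i,j\in N}F_{ij}^2/(g_ig_j)$ is at most $\bar r/64$.*

*Then $\mathrm{Search}(\tilde x)$ records $B$.*

*Proof.* Choose $P'=B\cap P$. Every iterate $B'$ then agrees with $B$ outside $N$. Define
$$\Phi(B')=\sum_{j\in B\triangle B'}g_j\le L,\qquad \|y\|_*^2=\sum_{j\in N}y_j^2/g_j.$$
Let $B''$ be the next iterate and $y=h(\tilde x,B')-Fe-h$. A wrong label at $j$ requires $|y_j|\ge g_j$, so $\Phi(B'')\le\|y\|_*^2$.

Write $\Phi=\Phi(B')$ and take $d$ and $R$ from Lemma A.1(c). Since $|d_j|\le\tau$, we have $\|d\|^2\le\tau^2\Phi/g_0$. Hence
$$\|Rd\|_*\le2\kappa^2\tau\sqrt\Phi/g_0=\sqrt\Phi/8.$$

Next we choose the correction. If $\Phi=0$, take $e=0$. Otherwise, draw $i\in B\triangle B'$ with probability $g_i/\Phi$, and form the vector whose only nonzero entry is $d_i\Phi/g_i$ in position $i$. This vector has mean $d$, and its entries are at most $L^3$ in absolute value. Its image under $F$ has expected squared $*$-norm at most $\Phi\Psi$.

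If $r\ge1$, averaging $r$ independent draws shows that some $r$-sparse $e$ has $\|F(d-e)\|_*^2\le\Phi\Psi/r$. If $r=0$, Jensen's inequality gives $\|Fd\|_*^2\le\Phi\Psi$. In both cases $\|F(d-e)\|_*\le\sqrt\Phi/8$.

By Lemma A.1(a), clipped coordinates lie in $B$. They are outside $N$, so they lie in $B'$ and do not affect the scores on $N$, by Lemma A.1(b). Rounding $x$ and $e$ changes $y_N$ by at most $3L^{-5/2}$ in Euclidean norm, and so by at most $\sqrt{g_0}/4$ in $*$-norm. An allowed choice of $e$ therefore gives
$$\sqrt{\Phi(B'')}\le\tfrac14\sqrt{\Phi(B')}+\tfrac14\sqrt{g_0}.$$
After $\lceil\log_2L\rceil$ rounds, $\sqrt\Phi\le L^{-3/2}+\sqrt{g_0}/3<\sqrt{g_0}$. Every wrong label contributes at least $g_0$ to $\Phi$, so none remains. ∎

**Lemma A.4.** *Fix $b$ and $A'$. There are $p$ and $r$, of the sizes stated in Theorem 3.1(i) or (ii), such that for every $m$ and $x\sim N(m,\Sigma^{-1})$,*
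$$\mathrm{pr}\{Q(x,\hat B)\le bL\text{ and }\mathrm{Search}(\tilde x)\text{ does not record }\hat B\}\le L^{-A'}.$$

*Proof.* Write $h=h(x,\hat B)$. Steps 1 and 2 construct events that hold at all of the $L^4+1$ thresholds, with total failure probability at most $L^{-A'}$. Steps 3 to 5 verify the conditions of Lemma A.3 on these events.

*Step 1: neighboring windows.* Let
$$n_1(t)=\#\{j:\big||x_j|-t\big|\le5\omega\},\qquad n_2(t)=\#\{j:t-15\omega\le|x_j|\le t-5\omega\}.$$
Since $\Sigma^{-1}\succeq I/2$, we can write $x=x^0+\zeta$, with $\zeta\sim N(0,I/2)$ independent of $x^0$. Given $x^0$, both counts are sums of independent indicators.

We have $\mathrm{pr}(|\zeta_j|>\sqrt\ell)\le1/L$. On $|\zeta_j|\le\sqrt\ell$, a shift by $10\omega$ changes the density by a factor of at most $3$. Hence $E(n_1\mid x^0)\le3E(n_2\mid x^0)+1$ for $t\ge1$. By Chernoff's bounds, except with probability $L^{-A'-1}$,
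$$n_1(t)\le K\{n_2(t)+\ell\}\quad\text{for all thresholds }t\ge1. \tag{3}$$

*Step 2: small margins.* Use a second decomposition $x=x'+\zeta'$ into independent Normal vectors, with $\zeta'\sim N(0,\rho^2\Sigma^{-1})$ and $\rho=1/(K\ell)$. For suitable $K$, we have $\|\zeta'\|_\infty\le\omega$ except with probability $L^{-A'-1}$. The set $N_t'=\{j:\big||x_j'|-t\big|\le4\omega\}$ then satisfies
$$\{j:\big||x_j|-t\big|\le3\omega\}\subseteq N_t',\qquad |N_t'|\le n_1(t). \tag{4}$$

Fix $t$, condition only on $x'$, and suppose that
$$\tau^2\kappa^2|N_t'|\le K\Lambda\ell, \tag{5}$$
with the constant obtained in Step 5. Define
$$P_2=\{j\in N_t':g_j<g_0\},\qquad f_j=\frac{1\{g_0\le g_j\le1\}}{g_j},\qquad U_{ij}=\tau^2F_{ij}^2f_if_j.$$
As a function of $h_j$, $f_j$ has integral at most $8\ell$. Also $\sum_{i,j\in N_t'}F_{ij}^2\le\kappa^2|N_t'|$. Lemma A.2 and (5) give a number $\mu=K\Lambda\ell^5$ such that, for every $q$,
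$$\mathrm{pr}(|P_2|\ge q\mid x')\le\frac{\mu^q}{q!},\qquad E\Big(\sum\prod_{k=1}^qU_{i_kj_k}\,\Big|\,x'\Big)\le\mu^q.$$
The sum is over sequences of $q$ disjoint ordered pairs in $N_t'$.

Except with conditional probability $(64\mu/\bar r)^q$, there is a set $P_3$ with $|P_3|\le2q$ and
$$\sum_{i,j\in N_t'\setminus P_3}U_{ij}\le\bar r/64. \tag{6}$$
Indeed, if there is no such set, choosing the pairs one at a time shows that the sum of products exceeds $(\bar r/64)^q$. Markov's inequality then applies.

For part (i), take $r=q=\lceil K(1+\Lambda)\ell^5\rceil$ with $K$ large. For part (ii), take $r=0$ and $q=\lceil2(A'+5)/\delta\rceil$, noting that $64\mu\le L^{-\delta/2}$. Each of the two failure probabilities is then at most $L^{-A'-5}$. We may thus assume that $|P_2|<q$ and (6) hold at every threshold satisfying (5). We take $p=Kq$.

*Step 3: the threshold.* Suppose that $Q(x,\hat B)\le bL$. By Lemma A.2, the values $|h_j|$ are almost surely distinct. Let $t^*$ be the $v$th smallest, and let $t$ be the nearest grid point. The $v$ smallest values have sum of squares at most $\|h_{\hat B^c}\|^2\le2bL$. In particular, $\tau^2\le KL$.

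Let $P_1=\{j:|h_j-x_j|>\omega\}$. Lemma A.1(a) gives $|P_1|\le K\Lambda\ell$. If $t\ge1$, each index outside $P_1$ counted by $n_2(t)$ has $\tau/6\le|h_j|<t^*$. There are at most $KL/\tau^2$ such indices, so (3) yields
$$n_1(t)\le K(L/\tau^2+\Lambda\ell+\ell). \tag{7}$$
This bound is trivial if $t<1$.

Define
$$M^+=\{i\notin\hat B:|h_i|\ge t^*\},\qquad M^-=\{j\in\hat B:|h_j|\le t^*\}.$$
Counting gives $|M^-|\le|M^+|\le|M^-|+1$. Outside these two sets, $j\in\hat B$ if and only if $|h_j|>t^*$. Condition (a) of Lemma A.3 therefore holds whenever $P\supseteq P_1\cup M^+\cup M^-$.

*Step 4: large thresholds.* Suppose that $4\kappa\tau>\omega$. This is impossible in part (ii), because $\kappa^2\tau^2\le K\Lambda$.

In part (i), we have $L/\tau^2\le K\Lambda\ell$ and $|M^+|\le KL/\tau^2$. Let $P$ consist of $P_1$, $M^+$, $M^-$ and the indices counted by $n_1(t)$. Then $|P|\le p$ by (7), and $N$ is empty. Lemma A.3 applies.

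*Step 5: small thresholds.* Suppose that $4\kappa\tau\le\omega$. Then (4), (7) and $\tau^2\le KL$ imply (5). Put $P_0=P_1\cup P_2\cup P_3$, so that $|P_0|\le Kq$.

We bound the sizes of $M^+$ and $M^-$. If $M^-$ is empty, then $|M^+|\le1$. Otherwise both sets are nonempty. For $i\in M^+$ and $j\in M^-$, Lemma A.1(d) gives first $|h_i|\le2t^*$ and then $|h_i|-|h_j|\le4\kappa\tau\le\omega$. All these absolute scores are thus within $\omega$ of $t^*$. By (4), the members of $M^+\cup M^-$ outside $P_1$ belong to $N_t'$.

Take $i\in M^+\setminus P_0$ and $j\in M^-\setminus P_0$. Their margins lie in $[g_0,1]$, so $|h_j|<t<|h_i|\le\tau$. Lemma A.1(d) now gives
$$g_i+g_j\le\tau|F_{ij}|+g_0/8.$$
It follows that $\tau|F_{ij}|\ge\sqrt{g_ig_j}$, that is, $U_{ij}\ge1$. By (6),
$$|M^+\setminus P_0|\,|M^-\setminus P_0|\le\bar r/64.$$
The sizes of $M^+$ and $M^-$ differ by at most one, so both are at most $Kq$.

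Let $P=P_0\cup M^+\cup M^-$, which has size at most $p$. Then $N\subseteq N_t'\setminus P_0$, and $g_0\le g_j\le4\omega$ on $N$. Since $|t-t^*|<g_0$, condition (b) holds. Condition (c) follows from (6). ∎

**Proof of Theorem 3.1.** After the least squares fits, the procedure takes $L^{K(1+p+r\ell)}$ operations. If $\kappa>1/4$, then $\Lambda>L/16$, and enumeration also meets the stated bound. It remains to pass from one value of $\beta_0$ to all values.

Let $\sigma^2(\beta_0)$ be the error variance of $Y-D\beta_0$. After standardizing the two reduced-form errors, we can write
$$\frac{\hat\Gamma-\beta_0\hat\gamma}{\sigma(\beta_0)}=x(\theta)=x^1\cos\theta+x^2\sin\theta,\qquad \frac{\hat\sigma^2(\beta_0)}{\sigma^2(\beta_0)}=S\,w(\theta).$$
Here $\theta$ is a deterministic function of $\beta_0$, and the $x^i\sim N(m^i,\Sigma^{-1})$ are independent. The function $w$ is the quadratic form of a standard $2\times2$ Wishart matrix, rescaled to have trace $2$. The factor $S$ is a $\chi^2_{2(n-L)}$ variable divided by its mean. It is independent of $(x^1,x^2,w)$, and hence of $\mathcal B$, and its density is at most $K\sqrt n$.

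We always have $w\le2$ and $|\dot w|\le2$, where a dot denotes a derivative in $\theta$. Let $\mathcal G$ be the event that $\min w\ge1/2$ and $\|x^i-m^i\|\le2\sqrt L$ for $i=1,2$. Both $\mathcal G$ and $\{S\le2\}$ fail with probability exponentially small in $L$.

On the circle, define
$$T(\theta)=\min\Big\{3c,\ \min_{|B|=s}\frac{Q(x(\theta),B)}{v\,w(\theta)}\Big\}.$$
Define $\hat T\ge T$ by restricting the inner minimum to $\mathcal B$. Both functions are continuous and piecewise smooth. Let $\Theta=\{\theta:T\ne\hat T\}$. Lemma A.4 with $b=6A$ gives $\mathrm{pr}(\theta\in\Theta)\le L^{-A'}$ for each $\theta$.

Let $m(\theta)=Ex(\theta)$ and define the deterministic function
$$\psi(\theta)=1+\sum_j|\dot m_j(\theta)|\,1\{|m_j(\theta)|\le L\}.$$
Each $m_j$ is a sinusoid, so $\int\psi\le KL^2$.

On $\mathcal G$, the inequality $Q(x(\theta),B)\le bL$ forces $|m_j(\theta)|\le L$ for all $j\notin B$. The gradient of $Q$ in $x$ is $2u$, which is supported on $B^c$ and has norm at most $K\sqrt L$. Therefore $|\dot T|+|\dot{\hat T}|\le KL\psi$ almost everywhere. Fubini's theorem gives
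$$E\Big\{1_{\mathcal G}\int_\Theta\big(|\dot T|+|\dot{\hat T}|\big)\Big\}\le KL^{3-A'}. \tag{8}$$

Except with probability $L^{-A'}$, the set $\Theta$ is not the whole circle. It is then a union of arcs with $T=\hat T$ at their endpoints. Consequently
$$\mathcal Y=\{y:T(\theta)\le y<\hat T(\theta)\text{ for some }\theta\}$$
has Lebesgue measure at most the integral in (8).

If $S\le2$, the two confidence sets can differ only when $cS\in\mathcal Y$. Since $S$ is independent of $\mathcal Y$ and $\mathcal G$,
$$\mathrm{pr}\{\hat C_s(c)\ne C_s(c)\}\le K\sqrt n\,L^{3-A'}+Ke^{-L/K}.$$
Taking $A'=2A+4$ completes the proof. ∎

**Proof of Corollary 3.2.** For an $n\times L$ standard Normal matrix $G$ with $n\ge L$, we have $\|G^TG/n-I\|\le K\sqrt{L/n}$ with probability at least $1-2e^{-L}$ (Vershynin, 2018, Theorem 4.6.1). If this bound is at most $1/2$, scaling the columns increases it by at most a factor of $4$. Then $\Lambda\le\max(KL^2/n,1/L)$, and Theorem 3.1 applies. Otherwise $L^2/n\ge L/K$, and enumeration meets the stated time bound. ∎

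**Proof of Theorem 4.1.** We use the following consequence of the quasilinear PCP theorem of Dinur (2007) and the bounded-degree reductions of Papadimitriou and Yannakakis (1991). For some constants $d_0,\delta_0,K_0>0$, a formula with $m$ clauses can be mapped in polynomial time to a graph with $3k\le m\log^{K_0}m$ vertices and degree at most $d_0$, such that:

- if the formula is satisfiable, there is an independent set of size $k$;
- otherwise, no independent set has more than $(1-\delta_0)k$ vertices.

In the second case, every set of at least $k$ vertices spans at least $\delta_0k$ edges. By taking disjoint copies, we may assume $k\ge m$.

Put $H_0=L$ in (i) and $H_0=\sqrt L$ in (ii). Choose $L$, polynomial in $k$, so that $k\asymp L^{-2a}H_0/\ell^2$. On the first $3k$ coordinates, let $F$ be $L^{-a}/d_0$ times the adjacency matrix, and let $F$ vanish elsewhere. Let $Z$ consist of $\Sigma^{1/2}$ followed by $L$ zero rows.

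Take $s=2k$, $\pi^*=0$ and $\beta^*=1$, with independent standard Normal reduced-form errors. Let $\gamma^*$ equal $\sqrt{H/k}$ on the graph and zero elsewhere, where $H\asymp H_0$ is chosen below. Put $\varepsilon=\delta_0L^{-a}/d_0$.

For $|B|=s$, the set $V$ of graph vertices outside $B$ has at least $k$ elements. Minimizing over the coordinates in $B$ gives
$$Q(\gamma^*,B)=\frac Hk\big(\mathbf 1^T\Sigma_{VV}\mathbf 1-\mathbf 1^TF_{VB}\Sigma_{BB}^{-1}F_{BV}\mathbf 1\big).$$
The first term in parentheses is $|V|$ plus $2L^{-a}/d_0$ times the number of edges in $V$. The second lies between $0$ and $2L^{-2a}|V|$. For large $L$, the minimum of $Q(\gamma^*,B)$ is therefore at most $H$ if the formula is satisfiable, and at least $(1+\varepsilon)H$ otherwise.

Write $\hat\Gamma=\gamma^*+\zeta$, and let $W\sim\chi^2_{L-3k}$ be the sum of $\zeta_j^2$ over coordinates outside the graph. Except with probability $O(1/L)$, the graph part of $\zeta$ has squared norm at most $Kk$, and every other $\zeta_j^2$ is at most $K\ell$. The matrix $\Sigma$ is block diagonal, so uniformly over $|B|=s$,
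$$|Q(\hat\Gamma,B)-Q(\gamma^*,B)-W|\le K(\sqrt{Hk}+k\ell)=o(\varepsilon H). \tag{9}$$
Define the event
$$\mathcal E=\big\{(1+\varepsilon/3)H\le cv\hat\sigma^2(0)-W\le(1+2\varepsilon/3)H\big\}.$$
When $\mathcal E$ and (9) hold, $0\in C_s(c)$ if and only if the formula is satisfiable.

For (i), take $H=(c-1)v/(1+\varepsilon/2)$. We have $cv\hat\sigma^2(0)-W=(c-1)v+O_p(\sqrt L+k)$, while $\varepsilon H\asymp L^{1-a}$. Hence $\mathrm{pr}(\mathcal E)\to1$. Simulating the data and calling the algorithm decides 3-SAT with bounded error. Since $L^{1-2a}\le Km\,\ell^{K_0+2}$, a running time of $\exp(L^{1-2a}/\ell^{K_0+3})$ would be $2^{o(m)}$.

For (ii), take $H=\sqrt L$. Here $c=1+O(L^{-1/2})$ and $k=o(\sqrt L)$. With probability at least $1/2$, the variable $cv\hat\sigma^2(0)$ is within $K\sqrt L$ of $EW$. It is independent of $W$, whose density is of order $L^{-1/2}$ throughout any such range. Thus $\mathrm{pr}(\mathcal E)\ge\varepsilon/K$.

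Simulate data until $\mathcal E$ occurs, stopping after $L$ attempts, and then call the algorithm. Conditional on $\mathcal E$, the probability that the algorithm errs or (9) fails is $O(L^{a-1})$. This again decides 3-SAT with bounded error. ∎

**Proof of Theorem 4.2.** Consider $L$ triples on a ground set of $L=3s$ elements, with each element in exactly three triples. Deciding whether $s$ of the triples cover the ground set is NP-complete (Gonzalez, 1985).

Let $Z$ be the incidence matrix stacked on $L^{-2}I_L$. We omit the scaling of columns, which does not affect (2). Simulate model (1) with $\beta^*=1$, $\pi^*=0$, $\gamma^*=(L/3)\mathbf 1$ and independent standard Normal reduced-form errors. The first $L$ entries of $EY$ equal $L$.

Suppose that a cover exists. Consider the null model with $\beta^*=0$, the same $\gamma^*$ and reduced-form errors, and $\pi^*$ equal to $L$ times the indicator of the cover. It has $L/3$ invalid instruments. Its mean for $Y$ is within $L^{-1/2}$ of the simulated mean, so the two laws are within $o(1)$ in total variation. By property (i), the test rejects with probability at most $\alpha+o(1)$.

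If no cover exists, every $B$ of size $s$ misses an element. Then $EY$ is at distance at least $L$ from the span of $Z_B$. With probability tending to one, $\min_BQ(\hat\Gamma,B)\ge(L-2\sqrt L)^2$ and $\hat\sigma^2(0)\le2$, so the union test rejects. By property (ii), the given test rejects with probability at least $\alpha+\delta$.

A constant number of repetitions distinguishes the two cases. ∎
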